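# Exact convergence rates of median randomized quasi-Monte Carlo for the expected information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected information gain (EIG) of an experiment is a nested integral whose outer integrand becomes singular when Gaussian noise is mapped to the unit cube. Bartuska, Liu and Tempone damp the singularity by importance sampling with the noise variance inflated by $\gamma^2>1$, and take medians of linearly scrambled nets in both loops. For $\gamma^2>2$ they guarantee the rate $\lceil\gamma^2\rceil-3/2-\epsilon$ in the number $N$ of outer points. We determine how far this can be improved for analytic models with a uniform prior, infinite-precision scrambling, and a sufficiently large but polylogarithmic number of replicates.

For fixed $\gamma$, the outer error is $N^{-\gamma^2+o(1)}$ for every such model. For $\gamma^2\sim\tau\log N$, it is at most $\exp(-(H(\tau)+o(1))\log^2N)$. Here $H(\tau)=\tau-d\tau^2/(4c_*)$ up to the critical value $\tau=2c_*/d$ and $H(\tau)=c_*/d$ beyond it, where $d$ is the outer dimension and $c_*=3\log(2)/\pi^2$. This bound is attained by every model with a single observation that depends on all its parameters. For those models we also determine the total error when the inner sample size is a power of $N$, and the best tuning of this form. The lower bounds hold with probability tending to one.

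**Keywords:** median randomized quasi-Monte Carlo · expected information gain · importance sampling · lower bounds

**AMS subject classifications:** 62F15 · 65C05 · 65D30 · 65D32

## 1. Introduction

Bayesian experimental design ranks experiments by their EIG, which involves the integral of the logarithm of another integral. Double-loop Monte Carlo reaches a tolerance $\mathrm{TOL}$ at cost $O(\mathrm{TOL}^{-3})$ [3]. Multilevel Monte Carlo lowers this to $O(\mathrm{TOL}^{-2})$ [7], and randomized quasi-Monte Carlo (RQMC) lowers it further [2].

Pan and Owen [16, 17] found that the median of linearly scrambled nets integrates an analytic function of $d$ variables with error $O(N^{-c\log(N)/d})$ for every $c<c_*=3\log(2)/\pi^2$. Medians also adapt to finite smoothness [8, 13]. Bartuska, Liu and Tempone [1] applied these results to the EIG. Its outer integrand is unbounded, so they sample the noise with its variance inflated by $\gamma^2$, following [9]. For $\gamma^2>2$, their Theorem 2 and Lemma 9 give the outer rate $\lceil\gamma^2\rceil-3/2-\epsilon$. They obtain super-polynomial convergence only for the inner loop and give no lower bound. Other treatments of Gaussian inputs, by heavier-tailed proposals [12], boundary damping [15] or domains growing with $N$ [5], also give algebraic rates.

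The closest lower bound we know is due to Pan [14]. It concerns the dominant part of the error for a class of integrands that are smooth on the closed cube, including $\exp(\sum_kx_k)$. The EIG integrand has singular derivatives at the boundary and no closed form, and it changes with $N$ if $\gamma$ does.

We work with analytic models with $p$ uniformly distributed parameters and $q$ observations, and set $d=p+q$. The numbers of replicates are sufficiently large but polylogarithmic in $N$. Our contributions are the following:

(i) We prove an upper bound that is uniform for $\gamma^2=O(\log N)$ bounded away from one (Theorem 1). The choice $\gamma^2=2c_*\log(N)/d$ restores the full Pan–Owen rate in the outer loop.

(ii) For fixed $\gamma>1$, we show that the outer rate is exactly $\gamma^2$ for every such model (Theorem 2). For the value $\gamma=2$ used in the experiments of [1], the rate is $4$, whereas $5/2$ was guaranteed.

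(iii) For $q=1$, we show that the bound in (i) is attained for every $\gamma^2\sim\tau\log N$ by every model that depends on all its parameters (Theorem 3). With an inner sample size that is a power of $N$, the best such tuning has total error $\exp(-(c_*+o(1))\log^2W/(\sqrt d+\sqrt p)^2)$ at work $W$.

The rates have a simple interpretation. A boundary layer of width $N^{-x}$ carries Gaussian mass about $N^{-\gamma^2x}$ and receives $N^{1-x}$ points, which integrate it at the Pan–Owen rate. For $\gamma^2=\tau\log N$, the worst layer gives the exponent
$$
H(\tau):=\min_{0\le x\le1}\Big\{\tau x+\frac{c_*}{d}(1-x)^2\Big\}=\begin{cases}\tau-d\tau^2/(4c_*),&\tau\le2c_*/d,\\ c_*/d,&\tau\ge 2c_*/d.\end{cases}
$$
Most of the work lies in showing that neither the model nor the scrambling can cancel the contribution of this layer.

Section 2 collects notation and elementary tools. Section 3 defines the estimator and proves the upper bound. Sections 4 and 5 treat fixed and growing $\gamma$, and Section 6 concludes. The longer proofs of lemmas are in the appendices.

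## 2. Background

We write $\log$ for the natural logarithm, $I[f]$ for the integral over the unit cube, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. With $\lambda=c_*\log2$, we have for $\alpha>0$
$$
\int_0^\infty\log_2(1+2^{-x/\alpha})\,dx=\frac{\alpha}{4\lambda},\qquad\int_0^\infty\frac{dx}{1+2^{x/\alpha}}=\alpha,\qquad\int_0^\infty\frac{x\,dx}{1+2^{x/\alpha}}=\frac{\alpha^2}{4\lambda}.\tag{1}
$$

### 2.1. Scrambled nets and Walsh coefficients

Take the first $N=2^m$ points of a binary digital $(t_0,d)$-sequence with nonsingular $m\times m$ generating matrices, such as the Sobol' sequence. Apply random linear scrambling with a digital shift [10], in infinite precision, and let $Q_N[f]$ be the average of $f$ over the resulting points. Every dyadic box of volume $2^{t_0}/N$ contains a point. In each coordinate, every dyadic interval of length $1/N$ contains exactly one.

Label the points by $i\in\mathbb F_2^m$ and put $\chi_b(i)=(-1)^{b\cdot i}$. Digit $\ell$ of coordinate $k$ of point $i$ equals $(1-\sigma_{k,\ell}\chi_{b_{k,\ell}}(i))/2$. The *signs* $\sigma_{k,\ell}$ are independent, uniform on $\{\pm1\}$, and independent of the *rows* $b_{k,\ell}\in\mathbb F_2^m$. The rows with $\ell>m$ are uniform, independent of each other, and independent of the remaining rows.

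An *index* is a finite set $\kappa$ of digits $(k,\ell)$. Let $\mathrm{wal}_\kappa(x)$ be $-1$ raised to the sum of these digits of $x$, and let $\hat f(\kappa)=I[f\,\mathrm{wal}_\kappa]$. Write $\sigma_\kappa$ for the product of the corresponding signs and $b_\kappa$ for the sum of the rows. Call $\kappa$ *dual* if $\kappa\ne\emptyset$ and $b_\kappa=0$. If $\sum_\kappa|\hat f(\kappa)|<\infty$, then by [17, Theorem 1 and Corollary 1],
$$
Q_N[f]-I[f]=\sum_{\kappa\text{ dual}}\hat f(\kappa)\sigma_\kappa\quad\text{a.s.},\qquad\mathbb P(\kappa\text{ is dual})\le2^{t_0+d}/N.\tag{2}
$$

Suppose that $|\hat f(\kappa)|\le B(N\omega(\kappa))^\alpha$ for some $\alpha\ge1$ and some probability distribution $\omega$ on indices. Subadditivity of $x^{1/\alpha}$, a standard device in this field, gives for every set $\mathcal K$ of indices
$$
\mathbb E\Big(\sum_{\kappa\in\mathcal K\text{ dual}}|\hat f(\kappa)|\Big)^{1/\alpha}\le2^{t_0+d}B^{1/\alpha}\omega(\mathcal K).\tag{3}
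$$

Let $f$ be real and smooth on a closed dyadic box $E$ with sides $2^{-j_k}$. Suppose that $\kappa$ has $n_k$ digits in coordinate $k$, all beyond position $j_k$. Then, for some $x\in E$,
$$
\Big|\int_Ef\,\mathrm{wal}_\kappa\Big|=|E|\,\Pi_\kappa\,|\partial^{\mathbf n}f(x)|,\qquad\Pi_\kappa:=\prod_{(k,\ell)\in\kappa}2^{-\ell-1}.\tag{4}
$$
Indeed, up to sign, this is the integral of an iterated difference of $f$ with steps $2^{-\ell}$ over the part of $E$ where the digits in $\kappa$ vanish. The mean value theorem then gives (4). This argument is due to Yoshiki [18].

### 2.2. Three elementary lemmas

**Lemma 1 (Moment bound for the median).** *Let $\alpha\ge1$ and $\mathbb E|X|^{1/\alpha}\le B$. The median of an odd number $S\ge4\alpha$ of independent copies of $X$ has root mean square at most $\sqrt{1+4\alpha}\,(4B)^\alpha$.*

*Proof.* Put $x_0=(4B)^\alpha$. For $x\ge x_0$, the median exceeds $x$ in modulus with probability at most $(4\mathbb P(|X|>x))^{(S+1)/2}\le(x_0/x)^{2+1/(2\alpha)}$. Integrate against $2x\,dx$. ∎

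The next lemma is a form of the discrete uncertainty principle [6].

**Lemma 2 (Spread of the transform).** *If $u:\mathbb F_2^m\to\mathbb R$ has at most $n$ nonzero entries, then $|\sum_iu_i\chi_b(i)|\ge\max_i|u_i|/\sqrt2$ for a fraction at least $1/(2n)$ of all $b$.*

*Proof.* The square of the sum has mean $V=\sum_iu_i^2$ over $b$ and is at most $nV$. It is therefore at least $V/2$ on a fraction at least $1/(2n)$. ∎

**Lemma 3 (From a point to a cube).** *Let $f$ be holomorphic on the unit polydisc of $\mathbb C^d$, with $|f|\le e^{m^{1.2}}$ and $|f(0)|\ge e^{-m^{1.2}}$. For large $m$, we have $|f|\ge|f(0)|/4$ on a cube of side $c_dm^{-4}$ in $[-\frac12,\frac12]^d$.*

*Proof.* The Taylor polynomial of degree $m^2$ approximates $f$ on $[-\frac12,\frac12]^d$ within $o(|f(0)|)$. By Markov's polynomial inequality, its modulus is at least half its maximum on such a cube. ∎

## 3. Estimator definition and error bounds

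### 3.1. Definition and notation

**Assumption 1 (Analytic model).** *The data are $G(\theta)$ plus standard normal noise in $\mathbb R^q$. The prior of $\theta$ is uniform on $[0,1]^p$, and $G$ is real analytic on a neighborhood of this cube.*

A known noise covariance can be absorbed into $G$. This is the setting of [1], where $d=p+q$ and $p$ are called $d_1$ and $d_2$. We use the same $\gamma$ in all noise coordinates. Put
$$
g_v(x)=e^{v\cdot G(x)-|G(x)|^2/2},\qquad\Lambda(v)=-\tfrac12v\cdot v+\log I[g_v].
$$
For $y\in(0,1)^q$, let $z=\Phi^{-1}(y)$ componentwise, where $\Phi$ is the standard normal distribution function, and set
$$
v=G(\theta)+\gamma z,\qquad w(y)=\gamma^qe^{-(\gamma^2-1)|z|^2/2},\qquad h(\theta,y)=w(y)\Lambda(v).
$$
Then $\mathrm{EIG}=-q/2-I[h]$.

The estimator $\hat I$ of [1] is the median of $S$ independent copies of $Q_N[h]$, in which $I[g_v]$ is replaced at every outer point by the median of $R$ copies of $Q_M[g_v]$. All scramblings are independent, and the work is $W=SNRM$. We split the error as
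$$
\mathcal E_{\rm tot}=\hat I-I[h]=\mathcal E_{\rm in}+\mathcal E_{\rm out},
$$
where $\mathcal E_{\rm out}$ is the error of the outer median with exact inner integrals.

**Assumption 2 (Tuning parameters).** *For some constants $\gamma_0>1$ and $K$, we have $\gamma_0^2\le\gamma^2\le K\log N$, and $S,R$ are odd and at most $(\log N)^K$.*

Both assumptions hold from now on, and $N$ and $M$ are large. Constants $c,C>0$ may depend on the model, the sequences, $\gamma_0$, $K$, and any quantity declared fixed. We abbreviate
$$
a=\gamma^2,\qquad\alpha=\min\{a,2\lambda m/d\},\qquad T=\alpha m-\frac{d\alpha^2}{4\lambda},\qquad s_0=\lceil\sqrt m\rceil,\qquad J=m+s_0.
$$
Thus $1\le\alpha\le a\le C\alpha$ and $2^{-T}=\exp(-H(\gamma^2/\log N)\log^2N)$.

Let $\bar y_k=\min\{y_k,1-y_k\}$. Let $\Omega$ be the set of $(\theta,y)$ with all $\bar y_k\ge2^{-J}$, and put $h^\circ=h\mathbf 1_\Omega$. The event $\mathcal A$ that all $N$ points lie in $\Omega$ has probability at least $1-2q2^{-s_0}$. On it, $Q_N[h]=Q_N[h^\circ]$.

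### 3.2. Upper bounds

**Lemma 4 (Walsh majorants).** *Put $o_\ell=(C_0\alpha\ell2^{-\ell})^{1/\alpha}$ for a large constant $C_0$.*

*(a) Around each point of $\Omega$, the function $h$ is holomorphic on a polydisc with radii $c$ in $\theta_k$ and $c\bar y_k/a$ in $y_k$. There, $|h|\le m^{Ca}\prod_k\bar y_k^{\,a-1}$.*

*(b) We have $|\widehat{h^\circ}(\kappa)|\le m^{C\alpha}2^{-T}(N\omega(\kappa))^\alpha$, where $\omega$ is the following distribution. Set $j_k=0$ for parameter coordinates, and draw $j_k$ independently and uniformly from $\{2,\dots,J\}$ for noise coordinates. Then include the digits $(k,\ell)$ independently, with odds $1$ if $\ell\le j_k$ and odds $o_{\ell-j_k}$ otherwise.*

*(c) Let $M=2^{m'}$ and $\alpha'=2\lambda m'/p$. Then*
$$
|\hat g_v(\kappa)|\le e^{C(1+|v|)}(m')^{Cm'}2^{-\lambda m'^2/p}(M\omega'(\kappa))^{\alpha'},
$$
*where $\omega'$ is defined like $\omega$, with $\alpha'$ in place of $\alpha$ and no noise coordinates.*

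The proof is in Appendix A.

**Theorem 1 (Root mean squared error).** *Under Assumptions 1 and 2, if $S\ge4\alpha$, then*
$$
\|\mathcal E_{\rm out}\|_2\le(\log N)^{C\gamma^2}\exp\big(-H(\gamma^2/\log N)\log^2N\big).
$$
*If $R\ge2\log M$, then*
$$
\|\mathcal E_{\rm in}\|_2\le S\gamma^q(\log M)^{C\log M}\exp\big(-\tfrac{c_*}{p}\log^2M\big).
$$

Either $S\ge4\gamma^2$ or $S\ge\log N$ implies $S\ge4\alpha$.

*Proof.* The integral of $|h|$ outside $\Omega$ equals $\mathbb E[|\Lambda(G(\theta)+U)|;\ \max_k|U_k|>\gamma z_J]$, where $U$ is standard normal and $\Phi(-z_J)=2^{-J}$. Since $|\Lambda(v)|\le C(1+|v|^2)$ and $e^{-z_J^2/2}\le C\sqrt m\,2^{-J}$, it is at most $m^{Ca}2^{-aJ}\le m^{Ca}2^{-T}$. Jensen's inequality for $h-h^\circ$, together with (3) and Lemma 4(b) for $h^\circ$, gives
$$
\mathbb E|Q_N[h]-I[h]|^{1/\alpha}\le m^C2^{-T/\alpha}.
$$
Lemma 1 yields the first bound.

We have $R\ge4\alpha'$. By Lemma 4(c), (3) and Lemma 1, the inner median has root mean squared error at most $e^{C(1+|v|)}(m')^{Cm'}2^{-\lambda m'^2/p}$. Taking logarithms only changes $C$, because $g_v\ge e^{-C(1+|v|)}$. Moreover, $w(y)e^{C|v|}=O(\gamma^q)$ uniformly, since $\gamma\ge\gamma_0$. The medians of two lists differ by at most the sum of the entrywise distances, so Minkowski's inequality gives the second bound. ∎

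We say that $\mathcal E$ has *exact order* $e^{-\psi_N}$, with $\psi_N\to\infty$, if $-\log\|\mathcal E\|_2/\psi_N\to1$ and $-\log|\mathcal E|/\psi_N\to1$ in probability. An upper bound on $\|\mathcal E\|_2$ and a matching lower bound in probability imply both limits.

## 4. Fixed importance sampling parameter

For integer $\gamma^2$, the factor $y_1^{a-1}$ is a polynomial, so one might hope that the singularity disappears. The next lemma, proved in Appendix B, shows that it never does.

**Lemma 5 (The singularity persists).** *Fix $a>1$ and an integer $r\ge1$. If $y_1$ is small enough and $y_2,\dots,y_q\in[\frac14,\frac12]$, then $|\partial_{y_1}^rh|\ge y_1^{a-1-r}$ for all $\theta$.*

We also use the following inequality of Meka, Nguyen and Vu [11, Theorem 1.6]. Suppose a multilinear polynomial of degree $r$ in independent uniform signs has $n\ge2$ monomials of degree $r$, in disjoint sets of variables, with coefficients at least $1$ in modulus. Then it lies in any given interval of length $1$ with probability at most $C_rn^{-1/(4r+2)}$.

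**Theorem 2 (Exact rate for fixed $\gamma$).** *Under Assumptions 1 and 2, let $\gamma>1$ be fixed. Then*
$$
\mathbb P\big(|\mathcal E_{\rm out}|\ge N^{-\gamma^2}e^{-C\sqrt{\log N}}\big)\to1.
$$
*If $S\ge4\gamma^2$, then $\mathcal E_{\rm out}$ has exact order $N^{-\gamma^2}$. If also $R\ge2\log M$ and $\log^2M/\log N\to\infty$, then so does $\mathcal E_{\rm tot}$.*

*Proof.* By Theorem 1, only the first claim needs proof. Write $y=y_1$; all digits in this proof belong to that coordinate. Lemma 4(a) gives
$$
|\partial_y^kh|\le C(k)\,m^{C_1}\bar y^{\,a-1-k}\quad\text{on }\Omega,\tag{5}
$$
with $C_1$ independent of $k$. Fix an integer $r>a+4C_1+1$.

*Step 1: one block of digits.* Let $L\ge m+(2r+2)s_0$. Let $\mathcal F_L$ be generated by all rows and signs except those of the $y$-digits beyond $L$, so that $\mathcal A\in\mathcal F_L$. We claim that on $\mathcal A$,
$$
\mathbb P\big(|Q_N[h]-I[h]|\le\varepsilon_L\mid\mathcal F_L\big)\le m^{-c},\qquad\varepsilon_L:=m^{-1}N^{-a}2^{-r(L-m+s_0)}.\tag{6}
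$$
Condition also on the digits beyond $L+s_0$. Point $i$ is then a known point $\tilde x_i$, displaced in the $y$-direction by
$$
\xi_i=-\sum_{L<\ell\le L+s_0}2^{-\ell-1}\sigma_\ell\chi_{b_\ell}(i).
$$
The displacement stays within a dyadic interval of length $2^{-L}$.

Put $u_i=\partial_y^rh(\tilde x_i)$ and $F(b)=N^{-1}\sum_iu_i\chi_b(i)$. Some point has $y\le C/N$ and its other noise coordinates in $[\frac14,\frac12]$. For this point, Lemma 5 gives $|u_i|\ge cN^{r+1-a}$. Let $n_0=\lceil m^{1/4}\rceil$. By (5), the sum of $|u_i|$ over the points with $\bar y\ge n_0/N$ is at most
$$
Cm^{C_1}N^{r+1-a}n_0^{a-r}=o(N^{r+1-a}).
$$
Lemma 2, applied to the other $2n_0$ points, shows that $|F(b)|\ge cN^{r-a}$ for a fraction at least $1/(4n_0)$ of all $b$.

Choose $\lfloor s_0/r\rfloor$ disjoint $r$-element subsets $A$ of the block $(L,L+s_0]$. Their row sums $b_A$ are independent and uniform. By Chebyshev's inequality, with probability $1-O(m^{-1/4})$ at least $m^{1/5}$ of them satisfy $|F(b_A)|\ge cN^{r-a}$. Fix such rows.

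Expand $Q_N[h]$ to order $r$ in the $\xi_i$. This gives a multilinear polynomial of degree $r$ in the signs of the block. The coefficient of $\sigma_A$ is $\pm\Pi_AF(b_A)$, which exceeds $4\varepsilon_L$ in modulus for the selected sets. By (5), the Taylor remainder is at most
$$
Cm^{C_1}2^{-(r+1)L}N^{-1}2^{(r+2-a)J}\le\varepsilon_L.
$$
The Meka–Nguyen–Vu inequality now proves (6).

*Step 2: several blocks.* Put $X_L=\mathbb E[Q_N[h^\circ]\mid\mathcal F_L]$. By (2), the difference $Q_N[h^\circ]-X_L$ involves only indices with a $y$-digit beyond $L$. These have $\omega$-measure at most $C2^{-(L-J)/(2a)}$. Since $\alpha=a$, (3) and Markov's inequality give
$$
|Q_N[h^\circ]-X_L|\le m^CN^{-a}2^{as_0-(L-J)/2}\tag{7}
$$
outside an event of probability $C2^{-s_0}$.

Set $L_k=m+\Gamma^ks_0$ for $k\ge1$. Choose the constant integer $\Gamma\ge2r+2$ so large that the right side of (7) at $L_{k+1}$ is at most $\varepsilon_{L_k}/4$. Define $\mathcal A_0=\mathcal A$ and
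$$
\mathcal A_k=\mathcal A_{k-1}\cap\{|X_{L_{k+1}}-I[h]|\le\varepsilon_{L_k}/2\}\in\mathcal F_{L_{k+1}}.
$$
By (6) and (7), $\mathbb P(\mathcal A_k)\le m^{-c}\mathbb P(\mathcal A_{k-1})+C2^{-s_0}$. Also by (7), the event $|Q_N[h]-I[h]|\le\varepsilon_{L_k}/4$ is contained in $\mathcal A_k$ up to probability $Ck2^{-s_0}$. For a large fixed $k$, its probability is therefore $o(m^{-K})$, while $\varepsilon_{L_k}/4\ge N^{-a}2^{-C\sqrt m}$. The median is one of the $S\le m^K$ replicates, so a union bound finishes the proof. ∎

## 5. Growing importance sampling parameter

**Assumption 3 (One observation, no idle parameter).** *We have $q=1$, and no derivative $\partial G/\partial\theta_k$ vanishes identically.*

Under this assumption we fix an interior point $\theta_0$ at which all these derivatives are nonzero. We put
$$
\Delta=\lfloor m^2/\log^5m\rfloor,\qquad s_1=\lceil m/\log^6m\rceil.
$$

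The lower bound rests on three lemmas. They show that a high mixed derivative of $h$ is large in the critical layer, that many Walsh coefficients are therefore large, and that these coefficients rarely cancel.

**Lemma 6 (Large mixed derivatives).** *Let Assumption 3 hold and $a\asymp m$. Let $\mathbf n\in\mathbb N_0^p$ and $r\ge1$ satisfy $|\mathbf n|+r=O(m)$, and let $s_1\le j\le m$. There are $\mathbf n'\in\{\mathbf n,\mathbf n+\mathbf e_1\}$, an integer $j_1=O(\log m)$, and a dyadic box $E\subset\Omega$, with sides $2^{-j_1}$ in $\theta$ and $2^{-j-j_1}$ in $y$, on which*
$$
|\partial_y^r\partial_\theta^{\mathbf n'}h|\ge2^{(r+1-a)j-m^{1.2}}.
$$

The proof is in Appendix C.

**Lemma 7 (Many large coefficients).** *Let Assumption 3 hold and $a\asymp m$. Then $f=h^\circ$ has the following property.*

*(L) For every integer $\ell\in[\Delta,m^2]$, at least $N2^{\sqrt m}$ indices $\kappa$ contain $(1,\ell)$, have all other digits at positions below $\Delta$, and satisfy $|\hat f(\kappa)|\ge2^{-T-\ell-\Delta}$.*

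*Proof.* Put $\alpha_1=\alpha+s_1$. Form a random set of positive integers by including each $i$ independently with odds $2^{-i/\alpha_1}$. By (1) and Chebyshev's inequality, with probability at least $1/2$ it has size $\alpha_1+O(\sqrt m)$, sum $\alpha_1^2/(4\lambda)+O(m^{3/2})$, and no element above $m^{3/2}$. By (1) again, each such set has probability $2^{-\alpha_1/(2\lambda)+O(\sqrt m)}$. Hence there is a family $\mathcal P$ of such sets, of a common size $r$, with
$$
|\mathcal P|\ge2^{\alpha_1/(2\lambda)-O(\sqrt m)}.
$$

Let $j_0=\lceil m-d\alpha/(2\lambda)\rceil$ and $j=j_0+s_1$. Either $\alpha=a$ or $j_0=0$. In both cases $aj_0+d\alpha^2/(4\lambda)=T+O(m)$. Apply Lemma 6 with $\mathbf n=(r+1,r,\dots,r)$.

Given $(P_1,\dots,P_d)\in\mathcal P^d$, build an index $\kappa^+$ from the positions $P_k+j_1+1$ in $\theta_k$ and $P_d+j+j_1$ in $y$. Add the digit $(1,\ell)$, and also $(1,j_1+1)$ if $\mathbf n'\ne\mathbf n$. Then
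$$
\log_2\Pi_{\kappa^+}=-\ell-rj-d\alpha_1^2/(4\lambda)+O(m^{3/2}).
$$
Tile the cube by translates $E'$ of $E$, and put $u(E')=\int_{E'}h^\circ\,\mathrm{wal}_{\kappa^+}$. By (4),
$$
|u(E)|\ge\Pi_{\kappa^+}2^{(r-a)j-O(m^{1.2})}\ge2^{-T-\ell-O(ms_1)}.
$$

Cells contained in $\{\bar y\ge2^{-j_0}\}$ exist only if $j_0\ge2$. In that case $\alpha=a$ and $r-a\ge s_1/2$. By (4) and Lemma 4(a), the sum of $|u(E')|$ over these cells is then at most
$$
\Pi_{\kappa^+}2^{(r-a)j_0+O(m\log m)}\le2^{-s_1^2/3}|u(E)|.
$$
The other cells form a fraction at most $2^{1-j_0}$ of the tiling.

The character sums of $u$ are the coefficients $\widehat{h^\circ}(\kappa^-\cup\kappa^+)$, where $\kappa^-$ ranges over the subsets of the digits that label the cells. By Lemma 2, at least $2^{j_0-2}$ of them have modulus at least $|u(E)|/2\ge2^{-T-\ell-\Delta}$. In total we obtain $2^{j_0-2}|\mathcal P|^d\ge N2^{ds_1/(2\lambda)-O(\sqrt m)}$ indices. ∎

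**Lemma 8 (Small-ball bound).** *In any fixed dimension, let $\alpha\asymp m$ and $T\in\mathbb R$ be arbitrary. Let $\omega$ include the digits of the first coordinate independently with odds $o_\ell$. If $f$ satisfies (L) and $|\hat f(\kappa)|\le2^{\Delta-T}(N\omega(\kappa))^\alpha$ for all $\kappa$, then*
$$
\sup_{x\in\mathbb R}\mathbb P\big(|Q_N[f]-x|\le2^{-T-m^2/\log m}\big)\le e^{-c\log^2m}.
$$

The proof is in Appendix D. It uses an idea of Pan [14]: the relevant dual indices satisfy few linear relations, so their signs are nearly independent.

**Theorem 3 (Exact rate for growing $\gamma$).** *Let Assumptions 1–3 hold, with $S\ge\log N$ and $R\ge2\log M$. Suppose that $\gamma^2/\log N\to\tau$ and $\log M/\log N\to\mu$ for fixed $\tau,\mu\in(0,\infty)$. Then $\mathcal E_{\rm out}$ has exact order $\exp(-H(\tau)\log^2N)$, and $\mathcal E_{\rm tot}$ has exact order*
$$
\exp\big(-\min\{H(\tau),\,c_*\mu^2/p\}\log^2N\big).
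$$

*Proof.* Theorem 1 gives the upper bounds. By Lemmas 4(b), 7 and 8,
$$
\mathbb P\big(|\mathcal E_{\rm out}|\le2^{-T-m^2/\log m}\big)\le S\big(e^{-c\log^2m}+\mathbb P(\mathcal A^c)\big)\to0.
$$
This settles $\mathcal E_{\rm out}$. It also settles $\mathcal E_{\rm tot}$ if $c_*\mu^2/p>H(\tau)$, because $\mathcal E_{\rm in}$ is then negligible. It remains to show that $|\mathcal E_{\rm tot}|\ge2^{-T'-o(m^2)}$ with probability tending to one, where $T'=\lambda m'^2/p$.

Construct $\mathcal P$ and $r$ as in Lemma 7, with $(m',\alpha')$ in place of $(m,\alpha)$, and let $\mathbf n=(r+1,r,\dots,r)$. The ratio $\partial^{\mathbf n}g_v(\theta_0)/g_v(\theta_0)$ is a polynomial in $v$ of degree $O(m)$, with leading coefficient $\prod_k(\partial_kG(\theta_0))^{n_k}$. By the polynomial inequalities of Chebyshev and Markov, its modulus is at least $e^{-Cm}$ on an interval $\mathcal V\subset[0,1]$ of length $cm^{-2}$.

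For $v\in\mathcal V$, Lemma 3 gives a dyadic cube of side $m^{-O(1)}$ on which $|\partial^{\mathbf n}g_v|\ge e^{-Cm}$. We repeat the proof of Lemma 7 in $p$ coordinates, with no $y$ and with $j=j_0=0$. Since $p\alpha'/(2\lambda)=m'$ and $p\alpha'^2/(4\lambda)=T'$, it proves (L) for $g_v$ with $(M,T')$ in place of $(N,T)$. By Lemma 4(c), Lemma 8 applies to $Q_M[g_v]$, uniformly in $v\in\mathcal V$.

The set of $(\theta,y)$ with $v\in\mathcal V$ contains a dyadic box of volume $m^{-O(1)}$, and $w\ge c$ there. Every outer net has a point in this box. Condition on all randomness except the inner scramblings at that point. The outer replicate is then a constant plus $(w/N)\log Z$, where $Z\in[c,C]$ is one of the $R$ inner estimates. It lies within $\varepsilon$ of $I[h]$ only if $Z$ lies in a fixed interval of length $CN\varepsilon$.

Take $\varepsilon=2^{-T'-2m'^2/\log m'}$. A union bound over the inner and outer replicates gives $\mathbb P(|\mathcal E_{\rm tot}|\le\varepsilon)\le SRe^{-c\log^2m}\to0$. ∎

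**Corollary 1 (Optimal tuning).** *In the setting of Theorem 3,*
$$
\lim_{N\to\infty}\frac{-\log\|\mathcal E_{\rm tot}\|_2}{\log^2W}=\frac{\min\{H(\tau),c_*\mu^2/p\}}{(1+\mu)^2}\le\frac{c_*}{(\sqrt d+\sqrt p)^2},
$$
*with equality if and only if $\tau\ge2c_*/d$ and $\mu=\sqrt{p/d}$.*

*Proof.* We have $\log W\sim(1+\mu)\log N$ and $H\le c_*/d$. The function $\min\{1/d,\mu^2/p\}/(1+\mu)^2$ increases strictly up to $\mu=\sqrt{p/d}$ and decreases strictly afterwards. ∎

**Remark 1 (Several observations).** By Theorem 1, this tuning achieves at least the stated exponent for every $q$. Theorem 3 does not extend to $q\ge2$ without a further condition. For $p=q=2$ and $G(\theta)=\theta$, the function $h$ is a sum of two functions of three variables each, so the proof of Theorem 1 applies with $3$ in place of $d=4$.

## 6. Conclusion

For analytic models with a uniform prior, a fixed inflation $\gamma^2$ limits the median estimator of the EIG to the algebraic rate $\gamma^2$. Logarithmic inflation removes this limit. Under Assumption 3, the gain saturates exactly at $\gamma^2\sim2c_*\log(N)/d\approx0.42\log(N)/d$.

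These results are asymptotic and assume infinite precision. The lower bounds concern this estimator, not arbitrary algorithms for the EIG. We have proved only the upper bound when $\gamma\to\infty$ with $\gamma^2=o(\log N)$, and when $\gamma$ grows and $q\ge2$.

## Appendix A. Walsh majorants

*Proof of Lemma 4.* (a) If $|\operatorname{Im}v|\sup|G|\le1$, then $\operatorname{Re}g_v\ge\cos(1)\,g_{\operatorname{Re}v}$. In this strip, $\Lambda$ is therefore holomorphic and $O(1+|v|^2)$.

For a single noise coordinate, Mills' inequalities give $\Phi'(z)\asymp(1+|z|)\bar y$. On the complex disc $|z'-z|\le\delta/(a(1+|z|))$, we have $\Phi'(z')/\Phi'(z)=1+O(\delta)$. For small $\delta$, the map $\Phi$ is thus injective there, and its image contains a disc of radius $c\bar y/a$ about $y$. On this disc, $w$ changes by a bounded factor and $\gamma z$ changes by at most $\delta$. The bound follows because $|z|\le C\sqrt m$ and $e^{-z^2/2}\le C\sqrt m\,\bar y$ on $\Omega$.

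(b) Split $\Omega$ into the dyadic boxes on which $\bar y_k\in[2^{-j_k},2^{1-j_k}]$. On such a box $E$, the digits with $\ell\le j_k$ are constant. Apply (4) to the remaining digits of $\kappa$, and bound the derivative by (a) and Cauchy's estimate. A product of $n$ distinct positive integers is at least $n!$. Using also $\alpha\le a\le C\alpha$, we get
$$
\Big|\int_Eh\,\mathrm{wal}_\kappa\Big|^{1/\alpha}\le m^C2^{-\sum_kj_k}\prod_{(k,\ell)\in\kappa,\ \ell>j_k}o_{\ell-j_k}=m^CZ^d\,\omega(\kappa\mid\mathbf j),\qquad Z:=\prod_{\ell\ge1}(1+o_\ell).
$$
Summing over the boxes gives $|\widehat{h^\circ}(\kappa)|^{1/\alpha}\le m^CZ^d\omega(\kappa)$.

Since $\ell\le2\alpha2^{\ell/(2\alpha)}$, we have $o_\ell\le2^{(x-\ell)/(\alpha+1)}$ with $x=O(\log2\alpha)$. By (1),
$$
\log_2Z\le\frac{\alpha+1}{4\lambda}+x+\frac{x^2}{2\alpha}=\frac{\alpha}{4\lambda}+O(\log2\alpha).
$$
Hence $(Z^d/N)^\alpha\le m^{C\alpha}2^{-T}$.

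(c) The function $g_v$ is holomorphic and bounded by $e^{C(1+|v|)}$ on a fixed neighborhood of $[0,1]^p$. Repeat (b) with this single box. ∎

## Appendix B. Boundary derivatives for fixed $\gamma$

Here and in Appendix C we write $y=e^{-t}=\Phi(-\zeta)$ and use Mills' ratio
$$
\varrho(\zeta)=\Phi(-\zeta)/\Phi'(\zeta)=\int_0^\infty e^{-\zeta x-x^2/2}dx.
$$
For $|\arg\zeta|\le\pi/4$, we have $\varrho=\zeta^{-1}(1+O(\zeta^{-2}))$, and this expansion may be differentiated. Moreover,
$$
\partial_t=\varrho\,\partial_\zeta,\qquad e^{-\zeta^2/2}=\frac{\sqrt{2\pi}\,y}{\varrho},\qquad\partial_y^r\big(y^{a-1}A(t)\big)=y^{a-1-r}\prod_{i=0}^{r-1}(a-1-i-\partial_t)A.\tag{8}
$$

*Proof of Lemma 5.* With $y=y_1$, we have $h=y^{a-1}A$. Here $A$ equals $\varrho^{1-a}\Lambda$ times a factor that is independent of $y$ and bounded above and below. The derivatives of $\log I[g_v]$ at real $v$ are cumulants of a bounded random vector, so they are bounded. Thus $\Lambda=-a\zeta^2/2+O(\zeta)$ and $\partial_\zeta\Lambda=-a\zeta+O(1)$, and the higher derivatives are $O(1)$.

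It follows that $|A|\asymp\zeta^{a+1}$, $|\partial_\zeta A|\asymp\zeta^a$, and $\partial_\zeta^iA=O(\zeta^{a-1})$ for $i\ge2$. Consequently $|\partial_tA|\asymp\zeta^{a-1}$, and $\partial_t^iA=O(\zeta^{a-3})$ for $i\ge2$. The polynomial $\prod_i(a-1-i-X)$ has simple roots, so its constant or its linear coefficient is nonzero. In either case the operator in (8), applied to $A$, has modulus at least $c\zeta^{a-1}\to\infty$. ∎

## Appendix C. Mixed derivatives in a boundary layer

Adding a constant to $G$ leaves $h$ unchanged, so we assume $\min G=0$. Put $\mathcal L(s)=I[g_{-s}]$.

**Lemma 9 (Laplace representation).** *Under Assumption 3, there are $\delta>0$ and a bounded function $\nu$ on $(0,\delta)$ with $\operatorname{Re}\nu\ge c$ such that, for large $|s|$ with $|\arg s|\le\pi/16$, we have $\mathcal L(s)\ne0$ and*
$$
-\mathcal L'(s)/\mathcal L(s)=\int_0^\delta e^{-sx}\nu(x)\,dx+O(e^{-c|s|}).
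$$

*Proof.* Let $V(x)$ be the volume of $\{\theta\in[0,1]^p:G(\theta)\le x\}$. Comte, Lion and Rolin [4] proved that the fiber volume of a bounded globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. In one variable, such functions have convergent Puiseux expansions. Near $0$, therefore, $V$ is a finite sum of convergent Puiseux series times powers of $\log x$.

We have $V(x)>0$ for $x>0$, and $V(0+)=0$. Hence $\phi(x)=V'(x)e^{-x^2/2}$ is holomorphic for small $|x|$ in the right half-plane, with $\phi(x)\sim c\,x^{\eta-1}\log^n(1/x)$ for some $\eta>0$ and $n\in\mathbb N_0$.

Let $\mathcal L_\pm(s)$ be the integral of $e^{-sx}\phi(x)$ along a short fixed segment from $0$ in the direction $e^{\mp i\pi/4}$. For $\pm\arg s\in[-\pi/8,5\pi/8]$, rescaling and dominated convergence give, uniformly,
$$
\mathcal L_\pm(s)\sim c\,\Gamma(\eta)s^{-\eta}\log^n|s|,\qquad F_\pm(s):=-\mathcal L_\pm'(s)/\mathcal L_\pm(s)\sim\eta/s.
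$$
For $|\arg s|\le\pi/8$, rotating the segment to the real axis shows that $\mathcal L_\pm-\mathcal L$ and its derivative are $O(e^{-c|s|})$. There, $\mathcal L\ne0$ for large $|s|$, and $F_\pm=-\mathcal L'/\mathcal L+O(e^{-c|s|})$.

For large $\rho$, the ray $\arg u=\pi/8$ cuts $\{|u|>\rho,\ |\arg u|<5\pi/8\}$ into an upper part $\Sigma_+$ and a lower part $\Sigma_-$. Define
$$
\mathcal I[f]=\frac1{2\pi i}\sum_\pm\int_{\partial\Sigma_\pm}F_\pm(u)f(u)\,du.
$$
The two integrals along the cut are combined, so only $F_+-F_-=O(e^{-c|u|})$ appears there. Cauchy's formula gives $F_-(s)=\mathcal I[1/(u-s)]$. For small $\delta$, insert
$$
\frac1{u-s}=-\int_0^\delta e^{(u-s)x}dx+\frac{e^{(u-s)\delta}}{u-s}.
$$
The second term contributes $O(e^{-c|s|})$, and the first gives the representation with $\nu(x)=-\mathcal I[e^{ux}]$.

By Cauchy's theorem, $\nu(x)$ does not depend on $\rho$. Take $\rho=1/x$, rescale $u$ by $x$, and let $x\to0$. The contribution of the cut vanishes, and the rest tends to $\eta$ times Hankel's integral $(2\pi i)^{-1}\int e^uu^{-1}du=1$. Thus $\nu(0+)=\eta>0$, and decreasing $\delta$ completes the proof. ∎

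*Proof of Lemma 6.* Define $P_{\mathbf n}(x)=e^{-xG(\theta_0)}\partial_\theta^{\mathbf n}e^{xG(\theta)}|_{\theta=\theta_0}$. This polynomial has degree $|\mathbf n|$ and leading coefficient $\prod_k(\partial_kG(\theta_0))^{n_k}$. By Cauchy's estimate, its coefficients are at most $e^{Cm\log m}$ in modulus. With $v(t)=G(\theta_0)-\gamma\zeta(t)$, the chain rule and (8) give
$$
\partial_\theta^{\mathbf n}h(\theta_0,y)=y^{a-1}A_{\mathbf n}(t),\qquad A_{\mathbf n}(t)=\Psi(t)\,(P_{\mathbf n}(\partial)\Lambda)(v(t)),\qquad\Psi=\gamma(\sqrt{2\pi}/\varrho)^{a-1}.
$$

Inverting $t=\zeta^2/2+\log(\sqrt{2\pi}/\varrho(\zeta))$ shows that $\zeta(t)\sim\sqrt{2t}$ is holomorphic on the sector $\sqrt m\le|t|\le m^2$, $|\arg t|\le\pi/16$. By Lemma 9, the functions $\Psi^{\pm1}$, $A_{\mathbf n}$ and $A_{\mathbf n+\mathbf e_1}$ are holomorphic there and bounded by $e^{Cm\log m}$.

Suppose, for a contradiction, that for both $A=A_{\mathbf n}$ and $A=A_{\mathbf n+\mathbf e_1}$, the function $U=\prod_{i<r}(a-1-i-\partial_t)A$ satisfies
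$$
|U|\le e^{-m^{1.1}}\quad\text{on }[j\log2,\ j\log2+1].\tag{9}
$$

*Step 1: propagation of smallness.* Put $t_1=m\log^3m$. In the variable $\log t$, a slightly smaller sector is a rectangle of fixed height on which $|U|\le e^{Cm\log m}$. In this variable, the interval in (9) has length at least $c/m$ and lies at distance $O(\log\log m)$ from $\log t_1$.

The harmonic measure of the interval is at least $c/\log m$ at a small fixed distance from it. By Harnack's inequality, it is at least $(\log m)^{-C}$ on the disc $|t-t_1|\le4\delta_1t_1$, for a small constant $\delta_1$. The two-constants theorem gives $|U|\le e^{-t_1}$ on this disc.

*Step 2: reduction to first order.* Choose $\beta\in(-\frac12,\frac12]$ with $a-\beta\in\mathbb Z$, and put $B=(\beta-\partial_t)A$. Let $D(X)=\prod(1-X/\beta_i)$, where $\beta_i$ runs over the numbers $a-1-i$, $0\le i<r$, that differ from $\beta$. All $|\beta_i|\ge\frac12$. Up to the factor $\prod\beta_i$, the function $D(\partial_t)B$ equals $U$ or $(\beta-\partial_t)U$. It is therefore at most $C^re^{-t_1}$ in modulus for $|t-t_1|\le3\delta_1t_1$.

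Let $D^*$ be the Taylor polynomial of $1/D$ of degree $r_1=\lfloor\delta_1t_1/20\rfloor$. Its $i$th coefficient is at most $2^r4^i$ in modulus. The polynomial $D^*D-1$ has only terms of degree in $(r_1,r_1+r]$, and the moduli of its coefficients sum to at most $C^r4^{r_1}$. For $i\le r_1+r$, Cauchy's estimate with radius $\delta_1t_1$ bounds an $i$th derivative by $8^{-i}$ times the supremum. Hence, for $|t-t_1|\le1$,
$$
|B|\le|D^*(\partial_t)D(\partial_t)B|+|(D^*D-1)(\partial_t)B|\le C^re^{-t_1}+e^{Cm\log m}2^{-r_1}\le e^{-ct_1}.
$$
For both choices of $A$, it follows that
$$
A(t)=A(t_1)e^{\beta(t-t_1)}+O(e^{-ct_1}),\qquad|t-t_1|\le1.\tag{10}
$$

*Step 3: positivity.* Call a real polynomial $P$ *admissible* if it has degree $O(m)$, all its coefficients have modulus at most $e^{O(m\log m)}$, and its leading coefficient has modulus at least $e^{-O(m\log m)}$. We claim that then
$$
\sup_{|t-t_1|\le1}|(P(\partial)\Lambda)(v(t))|\ge e^{-O(m\log m)}.\tag{11}
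$$
Put $s=-v(t_1)\asymp m\log^{3/2}m$. Lemma 9 and Cauchy's estimate give
$$
(P(\partial)^2\Lambda''')(-s)=\int_0^\delta e^{-sx}P(x)^2x^2\nu(x)\,dx+O(e^{-cs}).
$$
The integrand has nonnegative real part. By the extremal property of Legendre polynomials, the square of a monic polynomial of degree $n$ has integral at least $(4s)^{-2n-1}$ over $[1/s,2/s]$. The left side is therefore at least $e^{-O(m\log m)}$ in modulus.

On the unit disc about $t_1$, the derivative $v'=-\gamma\varrho$ is constant up to a factor $1+o(1)$ and has order $\log^{-3/2}m$. The image of this disc thus contains the disc of radius $1/m$ about $-s$. Cauchy's estimate for $P(\partial)\partial^3$ on that disc proves (11).

*Step 4: contradiction.* The polynomial $P_{\mathbf n}$ is admissible, so (10) and (11) give $|A_{\mathbf n}(t_1)|\ge e^{-O(m\log m)}$. Hence
$$
P=A_{\mathbf n}(t_1)P_{\mathbf n+\mathbf e_1}-A_{\mathbf n+\mathbf e_1}(t_1)P_{\mathbf n}
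$$
is admissible too. By (10), however,
$$
\Psi(t)\,(P(\partial)\Lambda)(v(t))=A_{\mathbf n}(t_1)A_{\mathbf n+\mathbf e_1}(t)-A_{\mathbf n+\mathbf e_1}(t_1)A_{\mathbf n}(t)=O(e^{-ct_1}),
$$
which contradicts (11).

Thus (9) fails for some $\mathbf n'\in\{\mathbf n,\mathbf n+\mathbf e_1\}$. By (8), there is $y_0\in[2^{-j}/e,2^{-j}]$ with
$$
|\partial_y^r\partial_\theta^{\mathbf n'}h(\theta_0,y_0)|\ge y_0^{a-1-r}e^{-m^{1.1}}.
$$
By Lemma 4(a), this derivative is at most $y_0^{a-1-r}e^{Cm\log m}$ in modulus on a polydisc with radii $c$ and $cy_0/a$. Lemma 3, after rescaling, supplies the box $E$. ∎

## Appendix D. Small-ball bound

*Proof of Lemma 8.* Let $n=\lceil\log^2m\rceil$. *Mark* the digits $(1,\ell_k)$, where $\ell_k=10(n+k)\Delta$ for $1\le k\le n$. Put $\varepsilon=2^{-T-(20n+2)\Delta}$, which exceeds the radius in the lemma. Let $\mathcal K_k$ consist of the indices whose only marked digit is $(1,\ell_k)$, and let $\mathcal K_0$ consist of those with at least two marked digits.

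Call $\kappa$ *significant* if $N\omega(\kappa)\ge2^{-s}$, where $s=100n\Delta/\alpha$. Then $ns=o(m)$, and any set $\mathcal K$ contains at most $N2^s\omega(\mathcal K)$ significant indices.

The *pattern* of $\kappa$ is the vector in $\mathbb F_2^m$ that records which digits $(1,\ell)$, $m<\ell\le2m$, it contains. Under $\omega$, its entries are independent with means $p_\ell\in[\delta,\frac12-\delta]$ for a constant $\delta>0$. Each pattern therefore has probability at most $e^{-cm}$.

We first show that the rows have the following three properties with probability at least $1-e^{-c\sqrt m}$.

*(P1) The sum of $|\hat f(\kappa)|$ over dual $\kappa\in\mathcal K_k$ is at most $2^{3\Delta-T-\ell_k}$ for $1\le k\le n$. The corresponding sums over $\mathcal K_0$ and over the insignificant indices are each at most $\varepsilon$.*

We have $\omega(\mathcal K_k)^\alpha\le2^{\Delta-\ell_k}$ and $\omega(\mathcal K_0)^\alpha\le2^{\Delta-2\ell_1}$. By (3) and Markov's inequality, each bound for these sets fails with probability at most $C2^{-\Delta/\alpha}$. By (2), the insignificant sum has mean at most $C2^{\Delta-T-s(\alpha-1)}\le2^{-\Delta}\varepsilon$.

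*(P2) For $1\le k\le n$, the set $\mathcal K_k$ contains a significant dual index with $|\hat f(\kappa)|\ge2^{-T-\ell_k-\Delta}$.*

The indices given by (L) lie in $\mathcal K_k$, and the upper bound on $|\hat f|$ shows that they are significant. Each is dual with probability $1/N$. Two distinct ones are both dual with probability $N^{-1}\mathbb P(b_{\kappa\triangle\kappa'}=0)$. This equals $N^{-2}$ if their patterns differ, and is at most $CN^{-2}$ otherwise. At most $N2^se^{-cm}=o(N)$ of them share a pattern. The number of dual ones thus has mean at least $2^{\sqrt m}$ and variance at most twice its mean. Chebyshev's inequality gives (P2).

*(P3) Any set of at most $4n$ significant dual indices has linearly independent patterns.*

Call a pattern *heavy* if it has at least $\sum_\ell p_\ell+\delta^2m$ ones. In a sum modulo $2$ of two or more independent $\omega$-patterns, entry $\ell$ has mean at least $2p_\ell(1-p_\ell)\ge p_\ell+2\delta^2$. By Hoeffding's inequality, a single pattern is heavy with probability at most $e^{-cm}$, whereas such a sum fails to be heavy with probability at most $e^{-cm}$. Consider the following events.

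- A significant dual index has a zero or heavy pattern. By (2), this has probability at most $C2^se^{-cm}$.
- Two significant dual indices share a nonzero pattern. A given such pair is dual with probability at most $CN^{-2}$, so this has probability at most $C4^se^{-cm}$.
- For some $2\le i<4n$, there are $i$ significant dual indices with linearly independent patterns whose sum is not heavy. A given such tuple is dual with probability $N^{-i}$, so this has probability at most $4n2^{4ns}e^{-cm}$.

Outside these events, a minimal dependent set of at most $4n$ patterns would have at least three members. One of them would be the sum of the others and hence heavy, which is excluded. This proves (P3).

Now fix rows satisfying (P1)–(P3). For $1\le k\le n$, put
$$
Y_k=\sum\hat f(\kappa)\,\sigma_{\kappa\setminus\{(1,\ell_k)\}},\qquad V_k=\sum\hat f(\kappa)^2,
$$
where both sums run over the significant dual $\kappa\in\mathcal K_k$. By (2) and (P1),
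$$
\Big|Q_N[f]-Y_0-\sum_{k=1}^n\sigma_{1,\ell_k}Y_k\Big|\le2\varepsilon,
$$
where $Y_0$ collects $I[f]$ and the terms without marked digits. None of $Y_0,\dots,Y_n$ depends on the marked signs.

Call $k$ *good* if $Y_k^2\ge V_k/2$, and let $n_g$ be the number of good $k$. For good $k$, (P1) and (P2) give
$$
2^{-T-\ell_k-\Delta-1}\le|Y_k|\le2^{3\Delta-T-\ell_k}.
$$
These values exceed $6\varepsilon$, and each is at least three times the next. Different choices of the good marked signs therefore give sums more than $6\varepsilon$ apart. Given all other signs, at most one choice puts $Q_N[f]$ within $\varepsilon$ of $x$. Hence
$$
\mathbb P(|Q_N[f]-x|\le\varepsilon\mid\text{rows})\le\mathbb E\,2^{-n_g}\le\mathbb E\prod_{k=1}^n\Big[\frac12+\frac{18}{25}\Big(1-\frac{Y_k^2}{3V_k}\Big)^2\Big].
$$

The product is a polynomial of degree at most $4n$ in the signs $\sigma_{\kappa\setminus\{(1,\ell_k)\}}$, which are $4n$-wise independent by (P3). We may thus compute its mean as if they were fully independent. The $Y_k$ are then independent, with $\mathbb EY_k^2=V_k$ and $\mathbb EY_k^4\le3V_k^2$. Each factor has mean at most $\frac12+\frac{18}{25}\cdot\frac23=\frac{49}{50}$. The probability in the lemma is therefore at most $(49/50)^n+e^{-c\sqrt m}$. ∎

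## References

[1] A. Bartuska, Y. Liu, R. Tempone. Median randomized quasi-Monte Carlo for nested integration. arXiv:2610.12643.

[2] A. Bartuska, A. G. Carlon, L. Espath, S. Krumscheid, R. Tempone. Double-loop randomized quasi-Monte Carlo estimator for nested integration. arXiv:2302.14119.

[3] J. Beck, B. M. Dia, L. Espath, Q. Long, R. Tempone. Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain. *Comput. Methods Appl. Mech. Engrg.* 334 (2018).

[4] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44 (2000), 884–888.

[5] J. Dick, C. Irrgeher, G. Leobacher, F. Pillichshammer. On the optimal order of integration in Hermite spaces with finite smoothness. arXiv:1608.06061.

[6] D. L. Donoho, P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49 (1989).

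[7] T. Goda, T. Hironaka, T. Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stoch. Anal. Appl.* 38 (2020).

[8] T. Goda, P. L'Ecuyer. Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. *SIAM J. Sci. Comput.* 44 (2022).

[9] Y. Liu, R. Tempone. Nonasymptotic convergence rate of quasi-Monte Carlo: applications to linear elliptic PDEs with lognormal coefficients and importance samplings. arXiv:2310.14351.

[10] J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *J. Complexity* 14 (1998).

[11] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.* 12 (2016); arXiv:1507.00829.

[12] D. Ouyang, X. Wang, Z. He. Quasi-Monte Carlo for unbounded integrands with importance sampling. arXiv:2310.00650.

[13] Z. Pan. Automatic optimal-rate convergence of randomized nets using median-of-means. *Math. Comp.* 95 (2026).

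[14] Z. Pan. Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138.

[15] Z. Pan, D. Ouyang, Z. He. Quasi-Monte Carlo integration over $\mathbb R^s$ with boundary-damping importance sampling. arXiv:2509.07509.

[16] Z. Pan, A. B. Owen. Super-polynomial accuracy of one dimensional randomized nets using the median-of-means. *Math. Comp.* 92 (2023).

[17] Z. Pan, A. B. Owen. Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. *Math. Comp.* 93 (2024); arXiv:2208.05078.

[18] T. Yoshiki. Bounds on Walsh coefficients by dyadic difference and a new Koksma–Hlawka type inequality for quasi-Monte Carlo integration. *Hiroshima Math. J.* 47 (2017).
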